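\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\optCost}{\mathsf{optCost}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Update}{\mathsf{Update}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\target}{\mathsf{target}}
\newcommand{\prb}{\mathbb{P}}

\title{A Short Proof of the Approximation Theorem\\ for POMDPs with Positive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider partially observable Markov decision processes (POMDPs) with
positive integer costs, in which a target set must be reached with
probability~1. Chatterjee, Chmel\'ik, Gupta and Kanodia proved that the optimal
expected cost can be approximated, by an algorithm whose worst-case number of
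iterations is double exponential. We give a short, self-contained proof of this
theorem for the same algorithm. It rests on two changes.
(i)~Instead of analyzing the winning belief-supports, we record which actions
winning strategies use. One condition on paths in a finite graph characterizes
this table, and gives both its computability and the upper bound.
(ii)~The lower bound comes from a binary counter instead of cycles of prime
length, and improves to $2^{2^{|S|-4}}$ for $|S|$ states.
\end{abstract}

\section{Introduction}

\noindent{\bf POMDPs and total cost.}
In a \emph{partially observable Markov decision process (POMDP)}, a controller
chooses actions in a finite stochastic system whose state it does not fully
see. Each step has a cost, and the controller must reach a target set
\emph{almost-surely}, that is, with probability~1. The infimum of the expected
total cost under this constraint is called $\optCost$.

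\smallskip\noindent{\bf The approximation theorem.}
Chatterjee, Chmel\'ik, Gupta and Kanodia~\cite{CCGK} showed that $\optCost$
cannot be approximated for arbitrary integer costs. Their main
result~\cite[Theorem~2]{CCGK} is that it can be for positive costs. Their
algorithm builds a strategy that plays optimally among certain \emph{allowed}
actions for $k$ steps and then plays allowed actions at random. It increases
$k$ until a stopping test succeeds. The theorem has three parts: the algorithm
is correct for additive and for multiplicative error; double-exponentially many
iterations suffice; and some POMDPs need that many. The proof runs through
Lemmas~4--12 of~\cite{CCGK}. It draws on outside results about Markov chains,
almost-sure reachability, information states and the growth of primes.

\smallskip\noindent{\bf Our contributions.}
We prove all three parts from four lemmas, which quote no outside result.
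\begin{enumerate}
\item \emph{(Upper bound).}
In~\cite{CCGK} the allowed actions are defined through winning belief-supports.
One must then show that winning strategies play only these actions, that
playing them at random wins, that its cost is bounded, and that they can be
computed. We instead call an action allowed if some winning strategy uses it,
so the first claim holds by definition. The other three follow together from
one graph condition (Lemmas~\ref{lem:proper} and~\ref{lem:largest}). This also
replaces a step of~\cite{CCGK} that does not work as stated
(Remark~\ref{rem:compute}).

\item \emph{(Lower bound).}
We let the belief-support count down in binary (Lemma~\ref{lem:counter}). This
needs no number theory and gives $\optCost\ge 2^{2^{|S|-4}}$ with $|S|$ states
and unit costs. The prime cycles of~\cite{CCGK}, which use fewer actions, give
$2^{2^{\Theta(\sqrt{|S|\log|S|})}}$.

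\item \emph{(Approximation).}
The comparison with finite horizons follows~\cite{CCGK}. We condense it into
one chain of inequalities (Lemma~\ref{lem:chain}), from which correctness and
both bounds on the number of iterations can be read off.
\end{enumerate}
For completeness, Section~\ref{sec:integer} gives a short form of the
undecidability proof. Nothing else depends on it.

\smallskip\noindent{\em Comparison with earlier work.}
The algorithm, and the random resets in the lower bound, are due
to~\cite{CCGK}. Pairing states with belief-supports and playing safe actions
uniformly is standard in the qualitative analysis of POMDPs~\cite{BBG08,CDH10}.
Reading a table off a winning strategy is a simple form of the collapsing of
strategies in~\cite{CC13,CCT13}. Counting with sets of states is a known way to
force long synchronizing words; see~\cite{Bur76,RS17}. The convergence results
of Patek~\cite{Pat01}, Hansen~\cite{Han11}, and Hor\'ak, Bo\v{s}ansk\'y and
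Chatterjee~\cite{HBC18} assume that the target can be reached from every state.
In that case uniformly random play already wins
(cf.~\cite[Theorem~3]{Han11}), and no action has to be excluded. We know of no
earlier proof of the general theorem other than that of its authors.

\section{Definitions}

\noindent{\bf POMDPs.}
A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations.
Action $a$ moves state $s$ to $s'$ with probability $\delta(s,a)(s')$ and has
an integer cost $c(s,a)$. State $s$ shows the observation $O(s)$. The states in
the \emph{target set} $T\subseteq S$ are absorbing and have cost~0. A
\emph{belief-support}, or just \emph{support}, is a nonempty set of states with
a common observation. The initial distribution $\lambda_0$ is such that
$\Supp(\lambda_0)=\{s\mid\lambda_0(s)>0\}$ is a support. All probabilities are
rational, and numbers are written in binary.

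\smallskip\noindent{\bf Strategies and optimal cost.}
The \emph{history} of a finite play $s_0a_0\ldots s_t$ is
$h_t=O(s_0)a_0\ldots O(s_t)$. A \emph{strategy} $\sigma$ maps each history to a
distribution on $A$. We start in $\lambda_0$ unless we say \emph{from $U$},
which means that we start in a distribution with support $U$. A strategy is
\emph{winning} if it reaches $T$ with probability~1. This property depends on
the initial distribution only through its support. We put
\[
\Val(\sigma)=\mathbb{E}^{\sigma}\Big[\sum_{t\ge0}c(s_t,a_t)\Big],
\qquad
\optCost=\inf\{\Val(\sigma)\mid \sigma\text{ is winning}\}.
\]
If costs have both signs, only strategies whose expectation exists are counted.
Given a rational $\epsilon>0$, the \emph{additive} approximation problem asks
for a winning $\sigma$ with $\Val(\sigma)\le\optCost+\epsilon$. The
\emph{multiplicative} problem asks for $\Val(\sigma)\le(1+\epsilon)\optCost$.

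\smallskip\noindent{\bf Support updates.}
Let $U_0$ be the initial support and $U_{t+1}=\Update(U_t,a_t,O(s_{t+1}))$,
where
\[
\Update(U,a,z)=\{s'\mid O(s')=z\text{ and }\delta(s,a)(s')>0
\text{ for some }s\in U\}.
\]
Thus $U_t$ is determined by $U_0$ and $h_t$. With initial distribution
$\lambda$, a finite play has probability
$\lambda(s_0)\prod_i\delta(s_i,a_i)(s_{i+1})\cdot\prod_i\sigma(h_i)(a_i)$. The
last product depends only on the history, so it cancels when we condition on
the history. This gives the following fact.
\begin{itemize}
\item[$(*)$] Given a history $h=h_t$ of positive probability, the distribution
$b_h$ of $s_t$ does not depend on the strategy or on the action $a_t$ drawn
next, and its support is exactly $U_t$.
\end{itemize}

\section{Undecidability for Integer Costs}\label{sec:integer}

A \emph{probabilistic finite automaton} has a finite set $Q$ of states, an
initial state $q_0$, a set $F$ of final states, and a rational stochastic
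matrix for each letter. Let $\nu(w)$ be the probability of being in $F$ after
the word $w$. It is undecidable whether some word has
$\nu(w)>\frac12$~\cite{Paz71}. The reduction below is that of~\cite{CCGK}
without the doubling of states, which serves there to make all costs outside
the target $\pm1$.

\smallskip\noindent{\bf Reduction.}
Take the states $Q\cup\{\target\}$, a single observation, and the initial state
$q_0$. In a state $q\in Q$, each letter acts as in the automaton and costs~0. A
new action $\#$ leads to $q_0$, at cost $-1$ if $q\in F$ and at cost $1$
otherwise. A new action $\surd$ leads to $\target$ at cost~1.

The action sequence $w_1\#\cdots w_m\#\,w\,\surd$ has expected cost
$1+\sum_{i=1}^m(1-2\nu(w_i))$. If some word has $\nu>\frac12$, repeating it
shows that $\optCost=-\infty$. Otherwise all these sequences have expected cost
at least~1. A winning strategy observes nothing and plays $\surd$
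almost-surely, so its value is an average over such sequences. As $\surd$ alone
costs~1, we get $\optCost=1$. This proves the following.

\begin{theorem}[{\cite[Theorem~1]{CCGK}}]
For integer costs it is undecidable whether $\optCost$ is $1$ or $-\infty$.
Hence, for every $\epsilon>0$, no algorithm approximates the value $\optCost$
additively or multiplicatively.
\end{theorem}

\section{Approximation for Positive Costs}

From now on $c(s,a)\ge1$ for all $s\notin T$. Let $c_{\max}\ge 1$ bound all
costs, let $p$ be the least positive transition probability, and put
\[
N=|S|\cdot2^{|S|},\qquad B=c_{\max}\cdot N\cdot(|A|/p)^{N}.
\]
The number $B$ is at most double exponential in the size of the input.

\subsection{Lower Bound from a Counter}

\noindent{\bf The POMDP $\mathcal{C}_n$.}
For $n\ge1$, the states are $0,1,\ldots,n$ and two absorbing states $\target$
and $\bad$, with $T=\{\target\}$. The initial state is $n$. The states
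$0,\ldots,n-1$ share one observation, and each other state has its own. All
costs outside $T$ are~1. The actions are $\#,1,\ldots,n$.
\begin{itemize}
\item Action $\#$ sends $0$ to $\target$, and sends $1,\ldots,n$ to $\bad$.
\item Action $j$ sends $1,\ldots,j-1$ to $\bad$. In state $0$ and in the states
$j,\ldots,n$ it tosses a fair coin. On heads the next state is $n$. On tails,
state $j$ moves to a uniformly chosen state of $\{0,\ldots,j-1\}$, and any
other state stays where it is.
\end{itemize}

\smallskip\noindent{\bf Proof idea.}
Read a support $U\subseteq\{0,\ldots,n\}$ as the binary number
$w(U)=\sum_{i\in U\setminus\{0\}}2^{i-1}$. The controller has to count this
number down to zero, and every head resets it.

\begin{lemma}\label{lem:counter}
The POMDP $\mathcal{C}_n$ has a winning strategy, and
$\optCost\ge2^{2^{n-1}}$.
\end{lemma}
\begin{proof}
Let $L=w(\{n\})=2^{n-1}$. Call an action \emph{safe} at $U$ if it sends no
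state of $U$ to $\bad$. Action $\#$ is safe exactly when $w(U)=0$, and action
$j$ is safe exactly when $U$ contains none of $1,\ldots,j-1$. Suppose that a
safe $j$ is played and the next state is not $n$. If $j\notin U$, the support
is unchanged. If $j\in U$, then $j$ is replaced by $0,\ldots,j-1$, so $w$ drops
by exactly~1.

Consider the strategy that plays $\min(U\setminus\{0\})$ while $w(U)>0$, and
$\#$ when $w(U)=0$. It is safe, and it reaches $\target$ after $L$ consecutive
tails. Hence it is winning.

Now take any winning strategy $\sigma$. By $(*)$ it plays only safe actions.
Suppose $s_t=n$, so that $w(U_t)=L$. As long as the play has not returned to
$n$, we have $w(U_{t+i})\ge L-i>0$ for $0\le i<L$. Each of these $L$ steps
therefore tosses the coin, and so
\[
\prb^\sigma(\text{the last visit to $n$ is at time }t)
\le 2^{-L}\cdot\prb^\sigma(s_t=n).
\]
Since $\sigma$ wins, there is almost-surely a last visit. Each visit costs~1,
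so summing over $t$ gives $1\le2^{-L}\,\Val(\sigma)$.
\qed
\end{proof}

\subsection{Upper Bound from Proper Tables}

\noindent{\bf Tables and their graphs.}
A \emph{table} is a set $M$ of pairs $(U,a)$, where $U$ is a support and $a$ is
an action. We write $M(U)=\{a\mid(U,a)\in M\}$. The graph of $M$ has as
vertices the pairs $(s,U)$ with $s\in U$; there are at most $N$ of them. Each
pair $(U,a)\in M$ contributes the edges
\[
(s,U)\longrightarrow\big(s',\Update(U,a,O(s'))\big)
\qquad\text{for all $s\in U$ and $s'$ with }\delta(s,a)(s')>0.
\]
A vertex $(s,U)$ is a \emph{target vertex} if $s\in T$. It is \emph{active} if
it has an outgoing edge, that is, if $M(U)\neq\emptyset$.

We call $M$ \emph{proper} if from the end of every edge there is a path of
positive length to a target vertex. The strategy $\sigma_M$ keeps track of
$U_t$ and draws $a_t$ uniformly from $M(U_t)$.

\begin{lemma}\label{lem:proper}
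Let $M$ be proper and let $(s_0,U_0)$ be an active vertex. Under $\sigma_M$ all
vertices $(s_t,U_t)$ are active, $T$ is reached almost-surely, and the expected
total cost is at most $B$.
\end{lemma}
\begin{proof}
The end of every edge is active, so $\sigma_M$ always has an action to play.
The pairs $(s_t,U_t)$ form a Markov chain that takes each outgoing edge with
probability at least $q=p/|A|$. An active vertex has an outgoing edge, hence a
path to a target vertex, hence such a path with fewer than $N$ edges. Therefore
$\prb(s_{jN}\notin T)\le(1-q^N)^j$ for all $j$. This tends to~0, and the
expected cost is at most $c_{\max}N\sum_{j\ge0}(1-q^N)^j=B$.
\qed
\end{proof}

\noindent{\bf Allowed actions.}
A strategy, started from some support, \emph{uses} the pair $(U,a)$ if
$\prb(U_t=U,\,a_t=a)>0$ for some $t$. Let $\Allow$ be the table of all pairs
used by winning strategies, over all initial supports. The next lemma holds
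because a winning strategy itself supplies the paths that properness asks for.

\begin{lemma}\label{lem:largest}
The table $\Allow$ is proper and contains every proper table. There is a
winning strategy from $U$ if and only if $\Allow(U)\neq\emptyset$.
\end{lemma}
\begin{proof}
Take an edge $(s,U)\to(s',U')$ contributed by $(U,a)\in\Allow$, and a winning
strategy $\sigma$ that uses $(U,a)$ at time $t$. By $(*)$, the event
$\{U_t=U,\ s_t=s,\ a_t=a,\ s_{t+1}=s'\}$ has positive probability. As $\sigma$
wins and $T$ is absorbing, some finite play of positive probability in this
event ends in $T$ at a time later than $t+1$. All pairs $(U_i,a_i)$ along this
play are used by $\sigma$. Its part from time $t+1$ on is thus a path of
positive length from $(s',U')$ to a target vertex. So $\Allow$ is proper.

If $M$ is proper and $(U,a)\in M$, then $\sigma_M$ wins from $U$ by
Lemma~\ref{lem:proper} and uses $(U,a)$ at time~0. Hence $M\subseteq\Allow$.
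Taking $M=\Allow$ also gives a winning strategy from every $U$ with
$\Allow(U)\ne\emptyset$. Conversely, a winning strategy from $U$ uses some pair
$(U,a)$ at time~0.
\qed
\end{proof}

\noindent{\bf Computing $\Allow$ and the bound $H$.}
There are finitely many tables, and properness is tested by graph search. So
$\Allow$, the largest proper table, is computable. If
$\Allow(\Supp(\lambda_0))$ is empty, no winning strategy exists. Assume from
now on that it is nonempty.

Let $H$ be the largest expected cost of $\sigma_\Allow$ from an active vertex.
On the active non-target vertices these costs satisfy a rational linear system
$x=\bar c+Px$, where $\bar c$ holds the expected one-step costs and $P$ the
transition probabilities among these vertices. Lemma~\ref{lem:proper} gives
$P^j\to0$, so the solution is unique and $H$ is computable. The same lemma
gives
\begin{equation}\label{eq:upper}
\optCost\le\Val(\sigma_\Allow)\le H\le B.
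\end{equation}

\begin{remark}\label{rem:same}
In~\cite{CCGK}, an action $a$ is allowed at $U$ if there are winning strategies
from $U$ and from every nonempty $\Update(U,a,z)$. This defines the same table.
If $(U,a)\in\Allow$, all these supports belong to active vertices, and
Lemma~\ref{lem:largest} gives the strategies. Conversely, playing $a$ and then
a winning strategy from the new support wins from $U$ and uses $(U,a)$. Thus
$\sigma_\Allow$ is the strategy of that name in~\cite{CCGK}, and $H$ is the
number called $\mathcal{U}_\Allow$ there.
\end{remark}

\subsection{Finite-horizon strategies}

Call a strategy \emph{allowed} if, started in $\lambda_0$, it uses only pairs
in $\Allow$. By definition, every winning strategy is allowed. For histories
$h$ that allowed strategies can produce, put $V_0(h)=0$ and
\[
V_j(h)=\min_{a\in\Allow(\Supp(b_h))}
\Big[\sum_{s}b_h(s)\,c(s,a)+\sum_{z}\prb(z\mid h,a)\,V_{j-1}(haz)\Big],
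\]
where $z$ ranges over the observations of positive probability. The minimum is
over a nonempty set, since the end of every edge is active. By $(*)$ the
coefficients do not depend on the strategy.

By induction on $j$, an allowed strategy pays at least $V_j(h)$ in expectation
during the $j$ steps after $h$, because it pays at least an average of the
bracketed terms. Choosing minimizing actions gives equality. As $V_j(h)$
depends only on $b_h$, this recursion is the restricted value iteration
of~\cite{CCGK}.\footnote{For us, horizon $k$ always means $k$ actions, as in
the value iteration of~\cite{CCGK}. The sum $\mathsf{Total}_k$ is written there
with $k+1$ terms.}

\smallskip\noindent{\bf The strategy $\sigma_k$.}
For $k\ge1$, let $\sigma_k$ play a minimizing action for $V_{k-t}(h_t)$ at each
time $t<k$, and then follow $\sigma_\Allow$ from the support $U_k$. Put
$T_k=V_k(h_0)$ and $\alpha_k=\prb^{\sigma_k}(s_k\notin T)$. Both numbers are
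computed on the finite tree of histories with at most $k$ actions.

\begin{lemma}\label{lem:chain}
The strategy $\sigma_k$ is winning, and
\[
k\,\alpha_k\;\le\;T_k\;\le\;\optCost\;\le\;\Val(\sigma_k)\;\le\;T_k+\alpha_kH.
\]
\end{lemma}
\begin{proof}
The first $k$ steps of $\sigma_k$ have expected cost $T_k$. A play with
$s_k\notin T$ has paid at least $k$ in these steps, which gives the first
inequality. The second holds because winning strategies are allowed and costs
are nonnegative. The vertex $(s_k,U_k)$ is active, so $\sigma_k$ wins by
Lemma~\ref{lem:proper}; this gives the third. The expected cost from
$(s_k,U_k)$ is $0$ if $s_k\in T$ and at most $H$ otherwise, which gives the
last.
\qed
\end{proof}

\subsection{The approximation algorithm}

By Remark~\ref{rem:same}, Algorithm~\ref{alg} is the algorithm of~\cite{CCGK},
with an explicit check that a winning strategy exists.

\begin{algorithm}[h]
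\caption{Approximation of $\optCost$ for positive costs, with error
$\epsilon>0$~\cite{CCGK}}\label{alg}
\begin{algorithmic}[1]
\State Compute $\Allow$
\State \textbf{if} $\Allow(\Supp(\lambda_0))=\emptyset$
       \textbf{then return} ``no winning strategy''
\State Compute $H$
\For{$k=1,2,\ldots$}
  \State Compute $\sigma_k$, $T_k$ and $\alpha_k$
  \State Additive version: \textbf{if} $\alpha_kH\le\epsilon$
         \textbf{then return} $\sigma_k$
  \State Multiplicative version: \textbf{if} $\alpha_kH\le\epsilon\,T_k$
         \textbf{then return} $\sigma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent{\bf Correctness.}
Line~2 is correct by Lemma~\ref{lem:largest}. By Lemma~\ref{lem:chain}, a
returned strategy is winning. Its value is at most
$T_k+\epsilon\le\optCost+\epsilon$ in the additive version, and at most
$(1+\epsilon)T_k\le(1+\epsilon)\optCost$ in the multiplicative version.

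\smallskip\noindent{\bf Number of iterations.}
Lemma~\ref{lem:chain} and~\eqref{eq:upper} give
$\alpha_kH\le T_kH/k\le H^2/k$. So the additive test succeeds once
$k\ge H^2/\epsilon$, and the multiplicative test once $k\ge H/\epsilon$, where
$H\le B$. For the lower bound, run the algorithm on $\mathcal{C}_n$, where
$T_k\le k$. If either test succeeds at iteration $k$, then
Lemmas~\ref{lem:counter} and~\ref{lem:chain} give
\[
2^{2^{n-1}}\le\optCost\le T_k+\alpha_kH\le(1+\epsilon)\,k.
\]
This completes the proof of the main theorem.

\begin{theorem}[{\cite[Theorem~2]{CCGK}, with explicit bounds}]\label{thm:main}
For POMDPs with positive integer costs, Algorithm~\ref{alg} decides whether a
winning strategy exists. If one does, then $\optCost\le B$, and the algorithm
solves the additive approximation problem in at most $\lceil B^2/\epsilon\rceil$
iterations and the multiplicative problem in at most $\lceil B/\epsilon\rceil$
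iterations. Each iteration computes one optimal finite-horizon strategy. On the
POMDP $\mathcal{C}_n$, which has $n+3$ states and size polynomial in $n$, both
versions need at least $2^{2^{n-1}}/(1+\epsilon)$ iterations.
\end{theorem}

The two remarks below are not needed for the proof.

\begin{remark}[Computing $\Allow$ in exponential time]\label{rem:compute}
The search through all tables can be replaced by a deletion procedure of the
usual kind~\cite{BBG08,CDH10}. Start with all pairs. While some edge violates
properness, delete a pair that contributes it. As long as the table contains
$\Allow$, the edges of $\Allow$ keep their paths, so no pair of $\Allow$ is
ever deleted. The final table is proper, and hence equals $\Allow$.

Remark~3 of~\cite{CCGK} proposes instead to solve almost-sure reachability in
the MDP whose states are the supports. Supports alone are known not to suffice
for this (see~\cite[Fig.~3]{Rev}). For example, let $s$ stay in place or move
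to a visible state $\target$ with probability $\frac12$ each, and let an
absorbing state $\bad$ have the observation of $s$. That MDP moves from
$\{s,\bad\}$ to $\{\target\}$ almost-surely, yet no strategy wins from
$\{s,\bad\}$. This is why our vertices carry a state as well as a support.
\end{remark}

\begin{remark}[Two actions]
The examples in~\cite{CCGK} have two actions, whereas $\mathcal{C}_n$ has
$n+1$. To obtain two, add to the state a visible pointer to an action of
$\mathcal{C}_n$. One action advances the pointer cyclically, and the other
executes the action pointed to. This multiplies the number of states by $n+1$,
preserves the existence of a winning strategy, and can only increase
$\optCost$.
\end{remark}

\end{document}
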